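\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qM}{\bar q}
\newcommand{\qm}{\underline q}

\title{One-Sided Books and Logarithmic Spreads in a Strategic Orderbook:\\ a Small Waiting Cost Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stationary regime of the pro-rata orderbook game of Lachapelle, Lasry, Lehalle and Lions when waiting costs are multiplied by a small factor $\eps$. There are finitely many types of traders, with integer order sizes and distinct waiting costs, and a market order that would empty a queue is lost. Mixed Markov equilibria exist, and our results hold for all of them. Let $\rho$ be the ratio of the volume routed strategically to the volume sent blindly as market orders. For each type that sends some blind orders, the effective spread stays away from zero if $\rho<1$, is of order $\sqrt\eps$ up to logarithms if $\rho=1$, and is equivalent to an explicit constant over $\log(1/\eps)$ if $\rho>1$. An excess of potential liquidity providers thus damages the market. The reason is that for $\rho>1$ the book becomes one-sided: the rescaled imbalance converges to a reflected Brownian motion, the long queue is of order $1/(\eps\log(1/\eps))$, and the short queue is only of order $\log(1/\eps)$. In the same limit we obtain explicit conditions under which the entry of High Frequency Traders raises or lowers the spread paid by Institutional Investors.
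\end{abstract}

\section{Introduction}

In waiting cost models of order-driven markets, the bid-ask spread pays liquidity providers for the time they spend in the book \citep{FKK,Rosu}. One expects the spread to be small when waiting is cheap, and smaller still when many traders are willing to wait. \citet{Rosu} obtains predictions of this kind: activity and competition both reduce spreads.

\citet{LLLL} introduced a game of this family in which the state is the pair of queue sizes, matching is pro rata, orders cannot be cancelled, and the impact of a market order is inversely proportional to the queue that it leaves behind. Some orders go through a Smart Order Router (SOR), which chooses between providing and consuming liquidity. The others are blind market orders. The authors formally derive the curves along which routing decisions switch, and compute invariant measures numerically. With Institutional Investors alone they find two off-diagonal bumps, which they read as stable liquidity imbalances. With High Frequency Traders (HFT) the bumps merge, but the investors pay more.

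\medskip
We ask whether these imbalances disappear with the friction. \emph{When waiting costs are of order $\eps\to0$, does the stationary book become deep on both sides, and how fast does the spread vanish?} The first order switching curve of \citet{LLLL} crosses the diagonal at a depth of order $\eps^{-1/2}$, which suggests a spread of order $\sqrt\eps$.

The answer depends on the ratio $\rho$ of SOR volume to non-SOR volume. For each type of trader that sends some non-SOR orders, and in every equilibrium, we prove the following.
\begin{itemize}
\item If $\rho<1$, the queues stay bounded in mean and the spread does not vanish.
\item If $\rho=1$, the spread is of order $\sqrt\eps$, up to logarithmic factors.
\item If $\rho>1$, the book is one-sided and the spread is of order $1/\log(1/\eps)$.
\end{itemize}
In the last case we identify the limit law of the two queues and the constant in the spread, for any number of types with distinct waiting costs. With one type and market depth $\delta$, the effective spread is
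\begin{equation}\label{eq:intro}
\psi\sim\delta\,\frac{\rho}{1+\rho}\,\frac{\log\rho}{\log(1/\eps)} .
\end{equation}
The constant increases with $\rho$. Since HFT add SOR volume, they can help a market with $\rho<1$, whereas they raise the spread of a market with $\rho=1$ by a factor that diverges as $\eps\to0$. Throughout, a non-SOR order that would empty a queue is lost. This boundary convention is discussed in Remark \ref{rem:boundary}.

\medskip
Our starting point is that routing has no effect on the increments of the difference between the two queues. The same feature appears in the taxi stand of \citet{Kendall} and in the orderbook of \citet{KY}, who also find a threshold in the proportion of market orders. In that orderbook, as in the ergodic theorems of \citet{AJ} and \citet{HR}, the investors' order flow is specified in advance. Here it solves a nonlinear fixed point problem whose solution is not known to be unique, so the estimates have to cover all solutions. Equilibrium entry into a single processor sharing queue was analysed by \citet{AS}. \citet{Large} used stationarity of depth to draw conclusions about a strategic book without solving it, and we use a similar flow balance to find how often the marginal type consumes. Our tools are drift inequalities in the tradition of \citet{Hajek} and \citet{MT}. We know of no earlier existence theorem or asymptotic description of the invariant measure for the game of \citet{LLLL}.

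\medskip
Section \ref{sec:model} describes the game. Section \ref{sec:eq} gives the existence of equilibria and locates their switching curves. Section \ref{sec:inv} contains the main results, and Section \ref{sec:appli} applies them to markets without and with HFT. The proofs are in the Appendix.

\section{Model}\label{sec:model}

\subsection{The orderbook game}

\paragraph{Order flows.}
There are $m$ types of traders. Orders of type $i$ have a positive integer size $q_i$. On each side of the market, SOR orders of type $i$ arrive at rate $\lambda_i>0$ and non-SOR orders at rate $\mu_i\ge0$, following independent Poisson processes. (The rate $\mu_i$ is written $\lambda_i^-$ in \citealp{LLLL}.) We assume that some $\mu_i$ is positive and set
\[
M=\sum_i\mu_iq_i,\qquad \rho=\frac1M\sum_i\lambda_iq_i,\qquad
\qM=\max_iq_i,\qquad \qm=\min\{q_i:\mu_i>0\}.
\]
Waiting costs type $i$ an amount $\eps c_iq_i$ per unit of time, where $0<c_1<\dots<c_m$.

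\paragraph{Prices and routing.}
The state $(x,y)\in\{1,2,\dots\}^2$ gives the sizes of the ask and bid queues. A market order of type $i$ buys at $P+I_i(x)$ or sells at $P-I_i(y)$, where $P$ is the fair price, $\delta>0$, and
\[
I_i(z)=\frac{\delta q_i}{z-q_i},\qquad z>q_i .
\]
When the opposite queue has size at most $q_i$, an SOR order must provide liquidity and a non-SOR order is lost.

A \emph{profile} specifies the probabilities $\alpha_i(x,y)$ and $\beta_i(x,y)$ that an SOR seller and an SOR buyer of type $i$ provide liquidity, with $\alpha_i=1$ if $y\le q_i$ and $\beta_i=1$ if $x\le q_i$. Market sells and market buys of type $i$ are then executed at rates
\[
s_i=\lambda_i(1-\alpha_i)+\mu_i\one_{y>q_i},\qquad
b_i=\lambda_i(1-\beta_i)+\mu_i\one_{x>q_i}.
\]
The book $(X_t,Y_t)$ is the Markov chain that jumps from $(x,y)$ to
\[
(x+q_i,y),\quad (x,y-q_i),\quad (x,y+q_i),\quad (x-q_i,y)
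\]
at the respective rates $\lambda_i\alpha_i$, $s_i$, $\lambda_i\beta_i$, $b_i$. We write $\cL$ for its generator.

\paragraph{Value functions.}
Tag one share in the ask queue. A market buy of type $i$ that meets a queue of size $x$ executes this share with probability $q_i/x$, at a premium $I_i(x)$. In expectation this is the pro-rata rule. Let $\tau$ be the execution time, $T(x,y)=\E_{x,y}\tau\in[0,\infty]$, and let $G(x,y)$ be the expected premium, counted as zero on $\{\tau=\infty\}$. The seller's value is
\[
u_i=P+G-\eps c_iq_iT .
\]
Conditioning on the first arrival gives the recursive equations for the sellers' values in \citet{LLLL}. For $y>q_i$, the advantage of providing over consuming is
\begin{equation}\label{eq:Delta}
\Delta_i(x,y)=G(x+q_i,y)-\eps c_iq_iT(x+q_i,y)+I_i(y).
\end{equation}
The buyers' quantities $T^b$, $G^b$, $\Delta_i^b$ are defined by exchanging the two sides.

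\begin{defi}
A profile is an \emph{equilibrium} if, at each state where the choice is free, $\alpha_i=1$ when $\Delta_i>0$ and $\alpha_i=0$ when $\Delta_i<0$, and likewise for $\beta_i$ and $\Delta_i^b$.
\end{defi}

We do not require equilibria to be symmetric. The mirror image of an equilibrium is an equilibrium, so a statement proved for sellers in all equilibria has a counterpart for buyers.

\paragraph{Effective spread.}
Let $\pi$ be an invariant probability measure of the book. We write $\pi(f)$ for the integral of $f$, and $\pi(f;B)$ for $\pi(f\one_B)$. The effective spread of type $i$ is the mean price of its market buys minus that of its market sells:
\[
\psi_i=\frac{\pi(b_iI_i(x))}{\pi(b_i)}+\frac{\pi(s_iI_i(y))}{\pi(s_i)} .
\]

\subsection{The imbalance}

Let $D=x-y$. A sell order of type $i$ that is not lost raises $D$ by $q_i$, however it is routed, and a buy order lowers it by $q_i$. With $\kappa(z)=\sum_i\mu_iq_i\one_{z\le q_i}$, every profile satisfies
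\begin{equation}\label{eq:drifts}
\cL D=\kappa(x)-\kappa(y),\qquad
\cL y=\sum_i\lambda_iq_i(\alpha_i+\beta_i-1)-M+\kappa(y).
\end{equation}
Note that $\kappa(z)=M$ for $z\le\qm$ and $\kappa(z)=0$ for $z>\qM$. The simplest case already shows what this implies.

\begin{prop}\label{prop:uni}
Let $m=1$ and $q_1=1$. For any profile and any invariant probability measure, $\pi(D=d)$ is nonincreasing on $d\ge0$ and nondecreasing on $d\le0$.
\end{prop}

\begin{proof}
For $d\ge0$, the balance of flows between $\{D\le d\}$ and its complement reads
\[
(\lambda_1+\mu_1)\big[\pi(D=d)-\pi(D=d+1)\big]=\mu_1\,\pi(x=d+1,\,y=1).
\]
The other side is symmetric.
\end{proof}

So the joint law may have two bumps, as in the simulations of \citet{LLLL}, but they are not peaks of the law of $D$. Imbalances last because nothing pushes $D$ back to zero until a queue is almost empty.

\begin{rem}\label{rem:boundary}
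\citet{LLLL} keep the queues positive by forcing SOR orders to provide at the boundary, and do not say what becomes of non-SOR orders there. If these joined the book too, $D$ would be a symmetric random walk and no invariant probability measure would exist. This is why we let them be lost.
\end{rem}

\section{Equilibrium analysis}\label{sec:eq}

\subsection{Existence}

\begin{prop}\label{prop:exist}
For every $\eps>0$ there is an equilibrium. Every equilibrium has finite value functions and at least one invariant probability measure, and each such measure has finite moments of all orders.
\end{prop}

From now on $\eps\to0$, the other parameters are fixed, and
\[
\ell=\log(1/\eps).
\]
For each $\eps$ we pick an equilibrium and one of its invariant probability measures $\pi$. All the statements hold whatever these choices are.

\subsection{Switching curves}

We first locate the decision regions up to constants.

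\begin{prop}\label{prop:crude}
There are constants $A,a>0$ such that, with $K=A\sqrt{\ell/\eps}$ and for $\eps$ small:
\begin{enumerate}
\item[(i)] All SOR sellers consume if $x\ge K$ and $y\ge\qM+A/(\eps x)$. Nobody provides if $\min(x,y)\ge K$.
\item[(ii)] All SOR traders provide if $\eps\min(x,y)\,(x+y+K)\le a$.
\end{enumerate}
\end{prop}

When the ask queue is long, the constants can be found. The relevant variable is
\[
W=\frac{\eps xy}{\delta M}.
\]

\begin{prop}[Switching curves]\label{prop:sharp}
Assume $\rho>1$. There is $a'>0$ such that, for each $\eta>0$ and all small $\eps$, the following holds whenever $\ell\eps^{-1/2}\le x\le\eps^{-1}\ell^{-1/2}$.
\begin{enumerate}
\item[(i)] All SOR buyers provide if $y\le a'\eps^{-1/2}$.
\item[(ii)] SOR sellers of type $i$ provide if $c_iW\le1-\eta$ and consume if $c_iW\ge1+\eta$.
\end{enumerate}
\end{prop}

For one type, the curve $M_0$ derived formally by \citet{LLLL} is $\eps c_1x/(\delta M)=1/(x-q_1)+1/(y-q_1)$. It reduces to $c_1W=1$ when $q_1\ll y\ll x$, so Proposition \ref{prop:sharp} justifies that branch. We do not determine the decisions near the diagonal, and we shall not need them.

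\section{The invariant measure}\label{sec:inv}

\subsection{Excess supply of liquidity}

Assume $\rho>1$. For $w\ge0$, define the strictly convex function of $\theta$
\begin{equation}\label{eq:H}
H(w,\theta)=\sum_i\lambda_i\big(e^{-\theta q_i}-1\big)+\sum_i\big(\mu_i+\lambda_i\one_{c_iw>1}\big)\big(e^{\theta q_i}-1\big),
\end{equation}
and let $\theta(w)$ be its largest nonnegative root. Let $j$ be the smallest index with $\sum_{i\le j}\lambda_iq_i\ge M$; we call it the \emph{marginal type}. Put $w_+=1/c_j$. Put $w_-=w_+$ if this inequality is strict, and $w_-=1/c_{j+1}$ otherwise. The step function $\theta(\cdot)$ is positive exactly on $[0,w_-]$. Define
\begin{equation}\label{eq:L}
J=\int_0^\infty\theta(w)\,dw,\qquad L=\frac{\delta MJ}{\eps\ell}.
\end{equation}
Finally, let $r_i=0$ for $i<j$, $r_i=1$ for $i>j$, and
\[
r_j=\frac{\sum_{i\le j}\lambda_iq_i-M}{\lambda_jq_j}.
\]

\begin{thm}\label{thm:main}
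Assume $\rho>1$. Let $U_*$ and $W_*$ be independent and uniform on $[-1,1]$ and $[w_-,w_+]$ respectively, so that $W_*$ is constant if $w_-=w_+$. As $\eps\to0$:
\begin{enumerate}
\item[(i)] Started from $\pi$, the process $(D_{L^2t}/L)_{t\ge0}$ converges in law to the stationary Brownian motion reflected in $[-1,1]$, with variance $2\sum_i(\lambda_i+\mu_i)q_i^2$ per unit of time.
\item[(ii)] Under $\pi$, the pair $(D/L,W)$ converges in law to $(U_*,W_*)$. In particular
\[
\Big(\frac{\max(x,y)}{L},\ \frac{\min(x,y)}{\ell}\Big)\ \Longrightarrow\ \Big(|U_*|,\ \frac{W_*}{J|U_*|}\Big).
\]
\item[(iii)] For each type with $\mu_i+\lambda_ir_i>0$,
\begin{equation}\label{eq:spread}
\ell\,\psi_i\ \longrightarrow\ \delta q_i\,\frac{\mu_i+\lambda_ir_i}{2\mu_i+\lambda_ir_i}\;J\;\E\Big[\frac1{W_*}\Big].
\end{equation}
\end{enumerate}
\end{thm}

The proof, in Sections \ref{app:ld} and \ref{app:main}, follows this picture. When the ask queue is long, sellers prefer to hit the bid queue, and they hold it near the hyperbola of the marginal type. The book slides along this hyperbola as $D$ diffuses. The only restoring force comes from the rare moments when the bid queue is almost empty. At $x=\xi L$ their frequency is about
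\[
\exp\Big(-\int_0^\infty\theta(J\xi y/\ell)\,dy\Big)=\eps^{1/\xi}.
\]
Over a distance $L$, a drift matters when it exceeds $1/L=\eps^{1+o(1)}$. The restoring force is therefore negligible for $\xi<1$ and acts as a wall for $\xi>1$.

\subsection{Balanced and scarce supply}

\begin{thm}\label{thm:other}
Let $i$ be a type with $\mu_i>0$. There is a constant $C$ such that, for $\eps$ small:
\begin{enumerate}
\item[(i)] If $\rho=1$, then $C^{-1}\eps^{1/2}\ell^{-1/2}\le\psi_i\le C\eps^{1/2}\ell^{3/2}$ and $\pi(|D|)\le C\eps^{-1/2}\ell^{3/2}$.
\item[(ii)] If $\rho<1$, then $\psi_i\ge C^{-1}$ and $\pi(x+y)\le C$.
\end{enumerate}
\end{thm}

At $\rho=1$ the short queue has no upward drift away from the boundary. It empties often enough to stop the imbalance at the scale $\eps^{-1/2}$, up to logarithms.

\section{Applications}\label{sec:appli}

\subsection{Markets with one class of investors}

For $m=1$ and $\rho>1$ we have $J=\log\rho/(c_1q_1)$, $W_*=1/c_1$ and $r_1=1-1/\rho$. Hence
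\[
L=\frac{\delta\mu_1\log\rho}{c_1\eps\ell},
\]
and \eqref{eq:spread} becomes \eqref{eq:intro}. Fix the total arrival rate and let the proportion of SOR orders vary. For small $\eps$, the proportion one half gives a smaller spread than any other fixed proportion in $(0,1)$, by a factor that diverges. Above one half, the constant in \eqref{eq:intro} grows with the use of routers.

\subsection{Adding High Frequency Traders}

Let type 1 be the Institutional Investors, with $\mu_1>0$ and $\rho_1=\lambda_1/\mu_1$. Let type 2 be the HFT. As in Test 5 of \citet{LLLL}, we assume
\[
h:=q_2/q_1<1,\qquad c_1q_1=c_2q_2,\qquad \mu_2=0 .
\]
A superscript $0$ refers to the market without HFT. Put $H^0(\theta)=\lambda_1(e^{-\theta q_1}-1)+\mu_1(e^{\theta q_1}-1)$. When $\rho_1>1$, let $\theta_0$, $\theta_1$, $\theta_2$ be the respective positive roots of
\[
H^0(\theta),\qquad H^0(\theta)+\lambda_2(e^{-\theta q_2}+e^{\theta q_2}-2),\qquad H^0(\theta)+\lambda_2(e^{-\theta q_2}-1).
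\]

\begin{cor}\label{cor:hft}
Under these assumptions, as $\eps\to0$:
\begin{enumerate}
\item[(i)] If $\rho_1<1$ and $\lambda_2q_2\ge(\mu_1-\lambda_1)q_1$, then $\psi_1/\psi_1^0\to0$.
\item[(ii)] If $\rho_1=1$, then $\psi_1/\psi_1^0\to\infty$ for every $\lambda_2>0$.
\item[(iii)] If $\rho_1>1$, the investors' spread and the range of the imbalance change by the same factor:
\[
\lim\frac{\psi_1}{\psi_1^0}=\frac{L}{L^0}=\frac{(1-h)\theta_1+h\theta_2}{\theta_0}.
\]
This factor tends to infinity with $\lambda_2$. For small $\lambda_2>0$, it is larger than one if $\rho_1<(1-h)^{-1/h}$ and smaller than one if $\rho_1>(1-h)^{-1/h}$.
\end{enumerate}
In cases (ii) and (iii), $\psi_2/\psi_1\to h(1+1/\rho_1)$.
\end{cor}

The threshold $(1-h)^{-1/h}$ equals $256/81$ for $h=1/4$ and tends to $e$ as $h\to0$.

\paragraph{Comparison with the numerical tests.}
Table \ref{tab} evaluates our formulas at the arrival rates and size ratio used by \citet{LLLL}. The limits do not depend on the unit in which sizes are counted. In both of their experiments with HFT, the investors' spread increases and the HFT pay less than the investors, as those authors observed. The rebalancing effect of HFT does not survive the limit. From Test 4 to Test 5 the imbalance grows from at most $\eps^{-1/2}\ell^{3/2}$ to the order $1/(\eps\ell)$. In Test 6 the HFT multiply $L$ by about $1.48$.

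\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c|c|c}
 & $(\lambda_1,\mu_1)$ & $(\lambda_2,\mu_2)$ & $\rho$ & $\lim\ell\psi_1/\delta$ & $\lim\ell\psi_2/\delta$\\\hline
Test 1 & $(1,0.2)$ & -- & $5$ & $1.34$ & --\\
Test 4 & $(0.5,0.5)$ & -- & $1$ & $0$ & --\\
Test 5 & $(0.5,0.5)$ & $(4,0)$ & $3$ & $0.33$ & $0.16$\\
Test 6 without HFT & $(0.6,0.4)$ & -- & $1.5$ & $0.24$ & --\\
Test 6 & $(0.6,0.4)$ & $(3.6,0.4)$ & $3$ & $0.27$ & $0.11$
\end{tabular}
\caption{Limiting spreads, rounded, for $q_2/q_1=1/4$ and $c_1q_1=c_2q_2$.}\label{tab}
\end{table}

The small parameter in these limits is $1/\ell$. They should not be read as approximations at the moderate waiting costs of the original simulations.

\section{Conclusion}

In this game, routing controls the depth of the book but acts on its imbalance only through the frequency of almost empty queues. When SOR volume exceeds non-SOR volume, that frequency is very small in a balanced book, and the imbalance wanders until one side has logarithmic depth. All equilibria then share the same limit law and the same leading order spread, and lowering the waiting cost reduces the spread very slowly.

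These results concern the stationary regime, in which the imbalance moves on the time scale $L^2$. They rely on the absence of cancellations and on arrival rates that do not react to the book. Either feature could supply a restoring force. Uniqueness of the equilibrium and the exact logarithmic factor at $\rho=1$ are not settled here.

\appendix
\section{Proofs}

The letter $C$ denotes positive constants that may change from one occurrence to the next. Unless stated otherwise, they do not depend on $\eps$, on the profile or on the state. The generator of the book killed at $\tau$ is $\cL-\cK$, where
\[
\cK f(x,y)=\sum_ib_i\,\frac{q_i}{x}\,f(x-q_i,y).
\]
We write $\cK^b$ for its analogue for a tagged bid share.

\subsection{Preliminary bounds}

\begin{lem}\label{lem:any}
For every profile, $T(x,y)\ge x/C$ and $G(x,y)\le C\log(x+1)/x$. If $\tau$ is almost surely finite from every state, then also $G(x,y)\ge1/(Cx)$.
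\end{lem}

\begin{proof}
Let $S_t$ be the probability that $\tau>t$ given the path of the book. It is the product of the factors $1-q/X$ over the market buys up to time $t$, where $q$ is the size of the order and $X$ the queue it meets. Let $V_t$ be the total volume of these buys. Since $X_t\ge x-V_t$, a telescoping product gives $S_t\ge1-V_t/x$. Thus $\Prob(\tau>t)\ge1-Ct/x$, which proves the first bound.

The ratio $S_t/X_t$ is unchanged by market buys and decreased by new asks, so $S_t\le X_t/x$. Let $Z\ge1$ be the ask queue just after $\tau$, with $Z=\infty$ if $\tau=\infty$. The event $Z\le z$ requires the share to be alive when the queue is first at most $z+\qM$. Hence $\Prob(Z\le z)\le(z+\qM)/x$, and
\[
G\le\delta\qM\,\E\frac1Z=\delta\qM\sum_{z\ge1}\frac{\Prob(Z\le z)}{z(z+1)}\le\frac{C\log(x+1)}x .
\]

For the last bound, first let $x\ge4\qM$. During the first $\lfloor x/(2\qM)\rfloor$ arrivals the queue stays in $[x/2,3x/2]$. Each of these arrivals is, with probability at least $1/(Cx)$, a non-SOR buy that executes the share. So with probability at least $1/C$ the share earns at least $2\delta/(3x)$. If $\qm<x<4\qM$, the first arrival alone gives $G\ge1/C$. If $x\le\qm$, then either the share is executed before the queue exceeds $\qm$, at a premium at least $\delta/\qm$, or the queue enters $(\qm,2\qM]$ first and the previous case applies.
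\end{proof}

For $K>\qM$, call a profile \emph{$K$-capped} if nobody provides when $\min(x,y)\ge K$. Under such a profile,
\begin{equation}\label{eq:cap}
\min(X_t,Y_t)\le\max\{\min(X_0,Y_0),\,K+\qM\}\qquad\text{for all }t.
\end{equation}

\begin{lem}\label{lem:time}
For every $K$-capped profile, $T(x,y)\le C(x+y+K)$ and $\E_{x,y}\tau^2\le C(x+y+K)^2$, with $C$ independent of $K$.
\end{lem}

\begin{proof}
Start from $(x_0,y_0)$ and let $R=x_0+y_0+K+\qM$. By \eqref{eq:cap}, all reachable states satisfy $\max(x,y)\le|D|+R$. Take $F=|D|+BR$ with $B\ge2$. If $x>\qm$, non-SOR buys give
\[
\cK F\ge\frac1C\,\frac{|D|+(B-1)R}{|D|+R}.
\]
If $|D|>\qM$, then $\cL F\le0$ by \eqref{eq:drifts}, and $\cL F=-M$ when moreover $x\le\qm$. If $|D|\le\qM$, then $\cL F\le C$, and the lower bound on $\cK F$ above is at least $(B-1)/C$. For a large constant $B$ we therefore have
\begin{equation}\label{eq:F}
\cL F-\tfrac14\cK F\le-C^{-1}+C\one_\Gamma,\qquad \Gamma=\{x\le\qm,\ |D|\le\qM\}.
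\end{equation}
From a state of $\Gamma$, the arrival of $2\qM+1$ SOR sellers in a row makes $D>\qM$, hence $\qM<X\le C$. A non-SOR buy can then execute the share. So the share is executed within one unit of time with probability at least $1/C$, and the expected time spent in $\Gamma$ before $\tau$ is at most $C$. Dynkin's formula and \eqref{eq:F} now give $T(x_0,y_0)\le CR$.

Next, $\cL F^2\le2F\cL F+C$ and $\cK F^2\ge\frac12F\cK F$. By \eqref{eq:F}, $(\cL-\cK)F^2\le-F/C+CR\one_\Gamma+C$. Hence $\E\int_0^\tau F\,dt\le CR^2$. As $T\le CF$ on reachable states, $\E\tau^2=2\E\int_0^\tau T(X_t,Y_t)\,dt\le CR^2$.
\end{proof}

\begin{lem}\label{lem:inv}
A $K$-capped profile has an invariant probability measure. Each such measure is carried by $E_K=\{\min(x,y)\le K+\qM\}$ and has an exponential moment.
\end{lem}

\begin{proof}
Here constants may depend on $K$. The set $E_K$ is closed for the dynamics, and non-SOR orders lead into it from any state. It thus carries every invariant probability measure.

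Start in $E_K$ with $D_0=d$ large. The increment $D_1-d$ is the signed volume of all arrivals in $[0,1]$, which is centred, minus the lost sell volume, plus the lost buy volume. A fixed number of consecutive non-SOR sells causes a loss, so the expected lost sell volume is at least some $p>0$ independent of $d$. A lost buy, or a change of sign of $D$, requires a total volume of at least $d-\qM$. Therefore $\E|D_1|-d\le-p/2$ for large $d$, and symmetrically for $D_0=-d$.

The increment is bounded by the total volume, which has all exponential moments. For small $\gamma>0$ we get $\E e^{\gamma|D_1|}\le(1-\gamma p/4)e^{\gamma|D_0|}+C$ on $E_K$. The sublevel sets of $|D|$ in $E_K$ are finite, so the laws of the chain are tight and an invariant probability measure exists. Iterating the inequality gives $\pi(e^{\gamma|D|}\wedge N)\le4C/(\gamma p)$ for every invariant $\pi$ and every $N$.
\end{proof}

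In particular $\pi(\cL f)=0$ for every $f$ of polynomial growth. The balance equation at $(x,y-\qm)$ also gives
\begin{equation}\label{eq:access}
\pi(\{(x,y)\})\le C\,\pi(\{(x,y-\qm)\})\qquad\text{for }y>\qm,
\end{equation}
with $C$ independent of $K$.

\subsection{Proof of Propositions \ref{prop:exist} and \ref{prop:crude}}

By Lemma \ref{lem:any}, every profile satisfies
\begin{equation}\label{eq:upper}
\Delta_i(x,y)\le\frac{C\log(x+1)}x-\frac{\eps x}C+\frac{\delta\qM}{y-\qM}\qquad(y>\qM).
\end{equation}

\paragraph{Existence.}
Fix $\eps>0$ and choose $K>\qM$ so that the right-hand side is negative for $x,y\ge K$. Every best response to a profile, and hence every equilibrium, is $K$-capped. The $K$-capped profiles form a convex set, compact in the product topology.

On this set $T(x,y)$ and $G(x,y)$ depend continuously on the profile. Indeed, let $N$ be the number of arrivals up to $\tau$. Arrivals occur at a constant total rate, so $T$ is proportional to $\E N$. The probability of $\{N=k\}$ and the expected premium on this event are polynomials in finitely many coordinates of the profile. By Lemma \ref{lem:time}, $\E N^2$ is bounded uniformly over the set, so the series for $T$ and $G$ converge uniformly.

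The best response correspondence therefore has a closed graph and nonempty convex values. Such a correspondence, from a compact convex subset of a locally convex Hausdorff space to itself, has a fixed point \citep{Glicksberg}. The other claims of Proposition \ref{prop:exist} follow from Lemmas \ref{lem:time} and \ref{lem:inv}.

\paragraph{Decision regions.}
Let $K=A\sqrt{\ell/\eps}$ with $\eps$ small. If $x\ge K$, then $\log(x+1)/x\le\eps x/A^2$. If $y\ge\qM+A/(\eps x)$, then $1/(y-\qM)\le\eps x/A$. For $A$ large, \eqref{eq:upper} gives the first claim of (i). Since $\qM+A/(\eps K)\le K$, this claim and its mirror image show that equilibria are $K$-capped. Lemmas \ref{lem:any} and \ref{lem:time} then give
\[
\Delta_i(x,y)\ge\frac1{Cx}+\frac\delta y-C\eps(x+y+K),
\]
and the mirror bound for buyers. This proves (ii). \qed

\medskip
In the rest of the Appendix $K=A\sqrt{\ell/\eps}$.

\subsection{Proof of Proposition \ref{prop:sharp}}

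Start the book at $(x_0,y_0)$, with $\frac12\ell\eps^{-1/2}\le x_0\le4\eps^{-1}\ell^{-1/2}$ and $y_0\le K$. Set $d_0=x_0-y_0$ and $n=1/(\eps x_0)$. Uniformly in this range,
\[
n\to\infty,\qquad n=o(\eps^{-1/2}),\qquad K=o(x_0).
\]
Fix $\zeta\in(0,1/4]$ and let $\sigma$ be the first time at which $|D-d_0|>\zeta x_0$. By \eqref{eq:cap}, up to and including $\sigma$ we have $Y\le K+\qM$ and $|X-x_0|\le2\zeta x_0$. At these states, Proposition \ref{prop:crude} and \eqref{eq:drifts} show that
\begin{equation}\label{eq:window}
\text{all SOR traders provide if }y\le an/2,\qquad \cL y\le-M\ \text{ if }y\ge3An .
\end{equation}

\paragraph{Step 1: the short side provides.}
Tag a bid share, with execution time $\tau^b$. Take $\zeta=1/4$ and
\[
F=y+\frac{(D-d_0)^2}{x_0}+B_1(\qm+1-y)^++B_2n .
\]
Before $\sigma$, the drift of the second term is at most $C/x_0+C\one_{y\le\qM}$. We claim that $(\cL-\cK^b)F\le-M/2$ before $\sigma$, for suitable constants $B_1$ and $B_2$.
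\begin{itemize}
\item If $y\ge3An$, this follows from \eqref{eq:window}.
\item If $y\le\qm$, all SOR traders provide and all non-SOR sells are lost, so $y$ can only increase. Then $\cL F\le C-B_1\lambda_1$, and we choose $B_1$ large.
\item If $\qm<y<3An$, then $\cL F\le C(1+B_1)$ and $\cK^bF\ge B_2n/(Cy)\ge B_2/C$. We choose $B_2$ large.
\end{itemize}
At time $\sigma$ we have $F\ge x_0/16$, while $T^b\le Cx_0$ by Lemma \ref{lem:time}. Dynkin's formula gives
\[
T^b(x_0,y_0)\le\E[\tau^b\wedge\sigma]+Cx_0\Prob(\sigma<\tau^b)\le CF(x_0,y_0)\le C(y_0+n).
\]
With Lemma \ref{lem:any}, this yields $\Delta_i^b(x_0,y)\ge1/(Cy)-C\eps(y+n)$ for $y\le K-\qM$. The right-hand side is positive for $y\le a'\eps^{-1/2}$ if $a'$ is small. This proves (i), on the larger range of $x_0$ considered here.

\paragraph{Step 2: the waiting time on the long side.}
Now let $\ell\eps^{-1/2}\le x_0\le2\eps^{-1}\ell^{-1/2}$ and $y_0\le\eps^{-1/2}$, so that the conclusion of Step 1 applies until $\sigma$. Tag an ask share and put $\varsigma=\tau\wedge\sigma$. By Lemma \ref{lem:time}, $\E\varsigma\le Cx_0$.

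Since $\rho>1$, we can fix $\theta>0$ with $H(0,\theta)<0$. By \eqref{eq:window}, before $\sigma$,
\[
\cL e^{-\theta y}\le-C^{-1}\one_{y\le\qM}+Ce^{-\theta an/2},\qquad \cL y^2\le-My+Cn .
\]
Dynkin's formula gives
\begin{equation}\label{eq:occ}
\E\int_0^\varsigma\one_{Y_t\le\qM}\,dt=o(x_0),\qquad
\E\int_0^\varsigma Y_t\,dt\le C(y_0^2+nx_0)\le\frac C\eps .
\end{equation}
Until $\sigma$, the process $D_t-d_0+\int_0^t\kappa(Y_u)\,du$ is a martingale with bracket at most $Ct$. The first estimate in \eqref{eq:occ} thus gives $\E|D_\varsigma-d_0|=o(x_0)$, and so $\Prob(\sigma\le\tau)=o(1)$. By Lemma \ref{lem:time}, $T(x_0,y_0)=\E\varsigma+o(x_0)$.

By the second estimate, the expected time spent in $\{Y>a'\eps^{-1/2}\}$ before $\varsigma$ is $O(\eps^{-1/2})=o(x_0)$. At all other times SOR buyers provide, so $\sum_ib_iq_i=M$. Consequently
\[
1-o(1)=\Prob(\tau\le\sigma)=\E\int_0^\varsigma\frac{\sum_ib_iq_i}{X_t}\,dt=(1+O(\zeta))\frac{M\,\E\varsigma}{x_0}+o(1).
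\]
As $\zeta$ is arbitrary, $T(x_0,y_0)=(1+o(1))x_0/M$ uniformly.

\paragraph{Step 3: the sellers' decision.}
In the range of the proposition, $G=O(\ell/x)=o(\eps x)$. For $q_i<y\le\eps^{-1/2}$, equation \eqref{eq:Delta} becomes
\[
\Delta_i(x,y)=\frac{\delta q_i}{y-q_i}-(1+o(1))\frac{\eps c_iq_ix}M .
\]
If $c_iW\le1-\eta$, then $y=o(\eps^{-1/2})$, and either $\Delta_i>0$ or providing is forced. If $c_iW\ge1+\eta$, then $y\ge\ell^{1/2}/C$, so $\Delta_i<0$ when $y\le\eps^{-1/2}$. Larger values of $y$ are covered by Proposition \ref{prop:crude}(i). \qed

\medskip
We shall use the following consequence. For fixed $S,\eta>0$ and small $\eps$:
\begin{equation}\label{eq:box}
\begin{gathered}
\text{on }\{x\le SL,\ y\le S\ell\}\text{ all SOR buyers provide, and SOR sellers of type }i\\
\text{provide if }c_iW\le1-\eta\text{ and consume if }c_iW\ge1+\eta .
\end{gathered}
\end{equation}
For $x\ge\ell\eps^{-1/2}$ this is Proposition \ref{prop:sharp}. For smaller $x$ we have $W=o(1)$, and Proposition \ref{prop:crude}(ii) applies.

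\subsection{Two tail estimates}\label{app:ld}

In this section and the next, $\rho>1$. Note that $W=J\,(x/L)\,(y/\ell)$. The functions $\varphi$ below are increasing and $C^2$, with $\varphi(0)=0$ and bounded first and second derivatives. They do not depend on $\eps$. Recall that there are only finitely many distinct functions $H(w,\cdot)$, each negative on $(0,\theta(w))$ and positive on $(\theta(w),\infty)$.

\begin{lem}\label{lem:rare}
For fixed $\xi>0$ and $t\ge0$,
\[
\limsup_{\eps\to0}\frac1\ell\log\pi\big(x\le\xi L,\ y\le t\ell+\qM\big)\le-\int_t^\infty\theta(J\xi u)\,du .
\]
For $t=0$ the right-hand side is $-1/\xi$.
\end{lem}

\begin{proof}
We may assume that the integral is positive. We can choose $\xi<\xi_1<\xi_2$, $t_0>t$, $\eta>0$ and $\varphi$ such that
\[
\eta\le\varphi'(u)\le\theta(J\xi_2u)-\eta\quad\text{on }[0,t_0],
\]
with $\varphi(t_0)-\varphi(t)$ as close to the integral as we like. Let
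\[
f=\exp\big(-\ell\varphi(y/\ell)-\sqrt\eps\,(x-\xi L)^+\big),\qquad B=\{x\le\xi_1L,\ y\le t_0\ell\}.
\]
On $B$, rule \eqref{eq:box} gives $\beta_i=1$ and $s_i\le\mu_i+\lambda_i\one_{c_iJ\xi_2y/\ell>1}$. Jumps of $x$ multiply $f$ by $1+o(1)$. Hence on $B$
\[
\cL f\le f\,\big[H\big(J\xi_2y/\ell,\varphi'(y/\ell)\big)+o(1)\big]\le-f/C .
\]
Outside $B$ we have $\cL f\le Cf\le C\eps^{\varphi(t_0)}$, because $\sqrt\eps L/\ell\to\infty$. From $\pi(\cL f)=0$ we get $\pi(f;B)\le C\eps^{\varphi(t_0)}$. The event of the lemma is contained in $B$, and $f\ge\eps^{\varphi(t)}/C$ on it.
\end{proof}

\begin{lem}\label{lem:wall}
For fixed $\xi>1$ and every $N$, $\pi(|D|\ge\xi L)=O(\eps^N)$.
\end{lem}

\begin{proof}
It suffices to treat $D\ge\xi L$. Fix $1<\xi_0<\xi_1<\xi$ and let $\Omega=E_K\cap\{D\ge\xi_1L\}$. On $\Omega$ we have $y\le K+\qM$.

On $\Omega$, SOR sellers of type $i$ consume whenever $c_iJ\xi_0y/\ell>1$. Indeed, we then have $y\ge\ell/C$ and $c_iW\ge\xi_1/\xi_0$. For a large constant $S$, Proposition \ref{prop:crude}(i) applies if $x>SL$ or $y>S\ell$, and \eqref{eq:box} applies otherwise. In particular, with $t_1=1/(c_1J\xi_0)$,
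\begin{equation}\label{eq:down}
\cL y\le-M+C\one_{y\le t_1\ell}\quad\text{on }\Omega .
\end{equation}
Since $\int_0^\infty\theta(J\xi_0u)\,du=1/\xi_0<1$, we can choose $\eta>0$ and $\varphi$ with $\varphi'(u)\ge\theta(J\xi_0u)+\eta$ for all $u\ge0$ and $p:=\varphi(t_1)<1$. Let $g(y)=e^{-\ell\varphi(y/\ell)}$. This function is decreasing. On $\Omega\cap\{y>\qM\}$ we have $\beta_i\le1$ and $s_i\ge\mu_i+\lambda_i\one_{c_iJ\xi_0y/\ell>1}$, so $\cL g\ge g\,[H(J\xi_0y/\ell,\varphi'(y/\ell))-o(1)]$ there. Thus
\begin{equation}\label{eq:g}
\cL g\ge g/C-C\one_{y\le\qM}\quad\text{on }\Omega .
\end{equation}

Take $\gamma=\eps^{p'}$ with $\max(p,1/2)<p'<1$, and the weight $\omega(D)=\exp(-\gamma(\xi L-D)^+)$. Each jump multiplies $\omega$ by $1+O(\gamma)$, and $\gamma K\to0$. We apply $\pi(\cL f)=0$ to
\[
f=\omega y,\qquad f=\omega g,\qquad f=\int_{-\infty}^D\omega(u)\,du .
\]
On $E_K\setminus\Omega$, all three satisfy $|\cL f|\le C\omega(D)(|D|+K)$. This bound is uniformly smaller than any power of $\eps$, because $\gamma L$ is at least a negative power of $\eps$. Write $\mathcal E$ for such terms. By \eqref{eq:down}, \eqref{eq:g} and \eqref{eq:drifts} respectively, the three identities give
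\begin{align*}
\pi(\omega)&\le C\pi(\omega;\,y\le t_1\ell)+\mathcal E\le C\eps^{-p}\pi(\omega g)+\mathcal E,\\
\pi(\omega g)&\le C\pi(\omega;\,y\le\qM)+\mathcal E,\\
\pi(\omega;\,y\le\qm)&\le C\gamma\,\pi(\omega)+\mathcal E .
\end{align*}
By \eqref{eq:access}, $\pi(\omega;y\le\qM)\le C\pi(\omega;y\le\qm)$. Altogether $\pi(\omega)\le C\eps^{p'-p}\pi(\omega)+\mathcal E$, so $\pi(\omega)$ is smaller than any power of $\eps$. Finally $\omega=1$ on $\{D\ge\xi L\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Write $U=D/L$.

\paragraph{Proof of (i).}
Fix a small $\eta>0$ and $t_0>0$, and run the stationary book on $[0,t_0L^2]$. The expected number of visits to $\{|U|>1+\eta\}$ is at most $(1+CL^2)\,\pi(|U|>1+\eta)$, which tends to zero by Lemma \ref{lem:wall}. By Lemma \ref{lem:rare} with $\xi=1-\eta/2$ and its mirror image, the expected volume lost while $|U|\le1-\eta$ is at most $L^2\eps^{1/\xi-o(1)}=o(L)$. So with probability tending to one, $|U|\le1+\eta$ throughout, and the volume lost while $|U|\le1-\eta$ is at most $\eta L$. We work on this event.

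Let $Z$ start at the projection of $U_0$ on $[-1,1]$. At each arrival of type $i$, lost or not, move $Z$ by $q_i/L$ for a sell and by $-q_i/L$ for a buy, then project it on $[-1,1]$. The difference $U-Z$ can increase only through a projection at $+1$ or a lost buy. Suppose that $U-Z>2\eta$. Then $Z<1-\eta$, so the next arrival causes no projection at $+1$. Also $U>-1+2\eta$, and a lost buy requires $U\le\qM/L$, so it can only occur with $|U|\le1-\eta$. Since $|U_0-Z_0|\le\eta$, we get $U-Z\le3\eta+2\qM/L$ throughout. The same bound holds for $Z-U$.

The process $Z$ is the Skorokhod reflection in $[-1,1]$ of a centred compound Poisson process, whose increments are independent of $U_0$. Take a subsequence along which $U_0$ converges in law. By Donsker's theorem and the continuity of the reflection map, $(U_{L^2t})_{t\ge0}$ converges to a reflected Brownian motion with the stated variance. The limit is stationary, so its initial law is the uniform law. This proves (i).

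\paragraph{Proof of (ii).}
By symmetry we only consider $U>0$. Let $\phi\ge0$ be smooth with compact support in $(0,\infty)$. Let $\chi$ be smooth and bounded together with its first two derivatives, and let $f$ be a primitive of $\chi$.

On $E_K$, when $U$ is near the support of $\phi$, we have $y\le K+\qM$ and $x=LU+O(K)$. A jump of $y$ by $q$ changes $W$ by $qJU/\ell+O(K/L)$. A jump of $x$ changes $W$ by $O(\eps K)$. Any jump changes $U$ by $O(1/L)$, and $|f(W)|\le CK$. Both $K/L$ and $\eps K$ are $O(\ell^{-3})$. Taylor's formula in the identity $\pi(\cL[\phi(U)f(W)/U])=0$ therefore gives
\begin{equation}\label{eq:bar}
\pi\Big(\phi(U)\Big[\chi(W)\,\cL y+\frac{JU}{2\ell}\,\chi'(W)\,\Sigma\Big]\Big)=O(\ell^{-2}),
\qquad \Sigma=\sum_i(\lambda_i\beta_i+s_i)q_i^2 .
\end{equation}

Proposition \ref{prop:sharp} applies on the support of $\phi$. With \eqref{eq:drifts} it shows that, for fixed small $\eta>0$,
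\[
\cL y\ge1/C\ \text{ if }W\le w_--\eta,\qquad \cL y\le-1/C\ \text{ if }W\ge w_++\eta .
\]
Take $\chi$ nonincreasing, equal to $1$ below $w_--2\eta$, to $0$ on $[w_--\eta,w_++\eta]$ and to $-1$ above $w_++2\eta$. Then \eqref{eq:bar} gives $\pi(\phi(U);\,W\notin[w_--2\eta,w_++2\eta])\to0$. This settles the case $w_-=w_+$.

Suppose that $w_-<w_+$. Now $\cL y\ge0$ if $W\le w_+-\eta$, and $\cL y\le0$ if $W\ge w_-+\eta$. Let $\chi$ have compact support, with $\chi\le0$ below $w_-+\eta$ and $\chi\ge0$ above $w_+-\eta$. Then $\chi(W)\cL y\le0$, so \eqref{eq:bar} gives
\begin{equation}\label{eq:flat}
\liminf_{\eps\to0}\ \pi\big(\phi(U)\,U\,\chi'(W)\,\Sigma\big)\ge0 .
\end{equation}
Let $\nu$ be a subsequential limit of the measures $\pi(\phi(U)U;\,W\in\cdot\,)$. It is carried by $[w_-,w_+]$. For $W$ in a compact subset of $(w_-,w_+)$ and $\eps$ small, $\Sigma$ equals a fixed positive constant. Applying \eqref{eq:flat} to $\pm\chi$ with support in this open interval gives $\int\chi'\,d\nu=0$. So $\nu$ is a multiple of Lebesgue measure there.

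For bounded $W$, $\Sigma$ lies between two positive constants. Given $N$, choose $\chi\ge0$ vanishing below $w_-+\eta$, with $\chi'\le1$ and $\chi'(w_+)=-N$. Then \eqref{eq:flat} gives $N\nu(\{w_+\})\le C$ with $C$ independent of $N$. Hence $\nu$ has no atom at $w_+$, and likewise none at $w_-$. As $\phi$ is arbitrary, in any limit law $W$ is uniform and independent of $U$.

The last claim of (ii) follows from $\min(x,y)\le K+\qM=o(L)$ and $W=Jxy/(L\ell)$.

\paragraph{Proof of (iii).}
By (ii) and Proposition \ref{prop:sharp}, the following holds on $\{U>0\}$ outside an event of vanishing probability: $y>\qM$, SOR buyers provide, SOR sellers of types $i<j$ provide, and those of types $i>j$ consume. In that case $s_i=\mu_i+\lambda_ir_i$ for $i\ne j$, and \eqref{eq:drifts} reads
\[
\cL y=q_j(\mu_j+\lambda_jr_j-s_j).
\]
By \eqref{eq:bar}, for every type $i$,
\begin{equation}\label{eq:rates}
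\pi\big(\phi(U)\,\chi(W)\,(s_i-\mu_i-\lambda_ir_i)\big)\to0 .
\end{equation}
On $\{U>0\}$, we have $\ell I_i(y)-\delta q_iJU/W\to0$ in probability. On $\{U<0\}$, both $s_i-\mu_i$ and $\ell I_i(y)$ tend to zero in probability.

Let $t=w_-/(6J)$. Lemma \ref{lem:rare} with $\xi=3$ and Lemma \ref{lem:wall} with $\xi=2$ give $\pi(y\le t\ell)=o(1/\ell)$. The variable $\ell s_iI_i(y)$ is at most $C\ell$ on this event and at most $C$ outside it, so it is uniformly integrable. Combining this with \eqref{eq:rates}, (ii) and $\E[U_*^+]=1/4$, we obtain
\[
\ell\,\pi(s_iI_i(y))\to\frac{\delta q_iJ}4(\mu_i+\lambda_ir_i)\,\E\Big[\frac1{W_*}\Big],\qquad
\pi(s_i)\to\mu_i+\frac{\lambda_ir_i}2 .
\]
The buy side has the same limits, and \eqref{eq:spread} follows. \qed

\subsection{Proof of Theorem \ref{thm:other}}

By \eqref{eq:drifts}, $\cL y\le(\rho-1)M+\kappa(y)$, with equality where all SOR traders provide.

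\paragraph{The case $\rho=1$: mass near the boundary.}
If $\kappa(y)>0$ then $D\ge|D|-2\qM$, and symmetrically for $\kappa(x)$. Hence $\cL D^2\le C-2|D|(\kappa(x)+\kappa(y))$. With \eqref{eq:access} this gives
\begin{equation}\label{eq:c1}
\pi(|D|;\,y\le\qM)\le C .
\end{equation}
Let $R=a/(10\eps K)$, which is of order $(\eps\ell)^{-1/2}$. By Proposition \ref{prop:crude}(ii), all SOR traders provide on $[1,3R]^2$, so $\cL x=\kappa(x)$ and $\cL y=\kappa(y)$ there. Let $\chi$ be a smooth nonincreasing function, equal to $1$ below $1$ and to $0$ above $2$. The function $f=y\chi(x/R)\chi(y/R)$ has second derivatives $O(1/R)$, so
\[
\cL f=\kappa(y)\chi(x/R)+O(1/R).
\]
Thus $\pi(x\le R,\,y\le\qm)\le C/R$. By \eqref{eq:c1} and \eqref{eq:access},
\begin{equation}\label{eq:c2}
\pi(y\le\qM)\le C/R .
\end{equation}

\paragraph{The case $\rho=1$: the spread.}
Take the increasing concave function $f(y)=\int_0^y\log^+(R/u)\,du$. For $y>\qM$ we have $\cL y\le0$, and the second order term due to non-SOR sells gives $\cL f\le-\one_{y\le R}/(Cy)$. For $y\le\qM$ we have $\cL f\le C\ell$. With \eqref{eq:c2} we get $\pi(1/y)\le C\ell/R$, and the same bound for $\pi(1/x)$.

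Since $s_iI_i(y)\le C/y$ and $\pi(s_i)\ge\mu_i/2$, and likewise on the buy side, $\psi_i\le C\ell/R\le C\eps^{1/2}\ell^{3/2}$. Also $\qM<\min(x,y)\le K+\qM$ with probability tending to one, so $\psi_i\ge1/(CK)$.

\paragraph{The case $\rho=1$: the imbalance.}
Let $g(y)=((K+2\qM-y)^+)^2$. On $E_K\cap\{D>0\}$, with $\Sigma$ as in \eqref{eq:bar},
\[
\cL g=-2(K+2\qM-y)\cL y+\Sigma\ge C^{-1}-CK\one_{y\le\qM}.
\]
By convexity and \eqref{eq:drifts}, $\cL D^+\ge-\kappa(y)$. The jumps of $g$ are $O(K)$. Hence on $E_K$
\[
\cL(D^+g)\ge D^+/C-C(KD^++K^2)\one_{y\le\qM}-CK .
\]
By \eqref{eq:c1} and \eqref{eq:c2}, $\pi(D^+)\le C(K+K^2/R)\le C\eps^{-1/2}\ell^{3/2}$. The negative part is symmetric.

\paragraph{The case $\rho<1$.}
We have $\cL y^2\le-2(1-\rho)My+C$, and the same for $x$. So $\pi(x+y)\le C$, and a fixed finite box has probability at least $1/2$. From any state of this box, a fixed number of consecutive SOR buys makes $D<-\qM$, and thus leads to $\qM<y\le C$. By stationarity, $\pi(\qM<y\le C)\ge1/C$. It follows that $\psi_i\ge1/C$. \qed

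\subsection{Proof of Corollary \ref{cor:hft}}

The entry of HFT leaves $M$ unchanged and adds $\lambda_2q_2/M$ to $\rho$. Claims (i) and (ii) follow from Theorems \ref{thm:main} and \ref{thm:other}. If $\rho_1\ge1$, then $j=1$, $r_1=1-1/\rho_1$ and $r_2=1$, so \eqref{eq:spread} gives the limit of $\psi_2/\psi_1$.

Let $\rho_1>1$. The quantities $r_1$ and $W_*=1/c_1$ are the same in the two markets. So both $\lim\ell\psi_1$ and $L$ are proportional to $J$. Since $c_1/c_2=h$, we have $c_1J=(1-h)\theta_1+h\theta_2$, while $c_1J^0=\theta_0$. This gives the formula. For each $\theta>0$ the function that defines $\theta_2$ is negative for large $\lambda_2$, so $\theta_2\to\infty$.

At $\lambda_2=0$ the three roots coincide, $(H^0)'(\theta_0)>0$ and $e^{\theta_0q_2}=\rho_1^h$. Implicit differentiation gives
\begin{align*}
(H^0)'(\theta_0)\,\frac{d(c_1J)}{d\lambda_2}\Big|_{\lambda_2=0}
&=h(1-\rho_1^{-h})-(1-h)(\rho_1^h+\rho_1^{-h}-2)\\
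&=(1-\rho_1^{-h})\big(1-(1-h)\rho_1^h\big).
\end{align*}
This has the sign of $(1-h)^{-1/h}-\rho_1$. \qed

\end{document}
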